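# HOW DOES A LARGE SUM OF TWO TERMS SPLIT?

Claude

*Autonomous unpublished manuscript*

## Limit laws in three tail classes, and the factors of the Gaussian

> Two independent copies of a random variable, unbounded above, are observed to add up to a large value $s$. Which laws can describe one of them as $s\to\infty$, if centering and scale may be arbitrary functions of $s$? Smooth examples give a fair coin, a symmetric beta law or the Gaussian. Call a symmetric law $\nu$ a *factor* of $\mu$ if $\mu$ is a scale mixture of $\nu$.
>
> - We find all limits in three tail classes, defined through exponential tilting. Fat tails allow only the coin. The borderline exponential class allows exactly the factors of a beta law. The thin-tailed class, in which tilts are asymptotically normal, allows exactly the factors of the Gaussian. These form an infinite-dimensional family, with discrete and singular members.
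> - With no assumption on the tail, every limit is subgaussian.
> - If the two summands may have different laws, every nondegenerate law is a limit, even when both are arbitrarily small perturbations of Poisson variables.
>
> The main tool is a theorem on convolutions. A sum of two independently encoded inputs can report any prescribed function on a finite domain, while all other information is arbitrarily small at *every* outcome. The resulting summands are irregular at fine scales, and we show that for some limits this is unavoidable.

## 1 INTRODUCTION AND DEFINITIONS

Taleb [17, §3.1] separates thin from fat tails by a thought experiment. Two people with an improbably large total height are likely to be about equally tall. Two people with an improbably large total wealth are likely to be one rich person and one ordinary one. The domains of Mediocristan and Extremistan, and the catastrophe principle, are introduced through this contrast.

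For maxima and for excesses over a threshold, such intuitions are backed by theorems that list every possible limit without restricting the norming constants [3, 16]. We look for the corresponding list for the split of a sum.

**Background.** The question goes back to Mandelbrot's even and concentrated "portioning" [14]. The known answers come from regular models:

- one large term, for subexponential laws [2];
- a beta split, for gamma laws [13];
- Gaussian fluctuations, by Laplace's method, for the smooth light tails of [4].

Lehtomaa [12] studies limits of the share of one summand for twice differentiable densities. Balkema, Klüppelberg and Resnick [5] show that the only limit types of exponential families are normal and gamma. All this suggests a short list, as in extreme value theory. We show that the short list is right for fat tails and far from complete for thin ones.

**Notation.** The variables $X,Y$ are independent, real and unbounded above. They are identically distributed, except in Theorem 3. We put $S=X+Y$ and $D=X-Y$, and write $\Rightarrow$ for weak convergence.

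**Definition 1.1** (Split limit). *A nondegenerate law $\nu$ is a split limit if there are Borel functions $a(s)$ and $b(s)>0$ such that*

$$\mathcal L\left(\frac{X-a(s)}{b(s)}\,\Big|\,S=s\right)\Rightarrow\nu \tag{1}$$

*as $s\to\infty$, outside a set that $S$ hits with probability zero.*

Conditional laws are only defined up to such a set. In the identically distributed case, the law in (1) is symmetric about $(s/2-a(s))/b(s)$. Tightness keeps this point bounded, so it converges to the unique center of symmetry of $\nu$. After translating $\nu$ and doubling $b$, we may and do write (1) as

$$\mathcal L\big(D/b(s)\mid S=s\big)\Rightarrow \nu,\qquad \nu\text{ symmetric}. \tag{2}$$

**Definition 1.2** (Factor). *A symmetric law $\nu$ is a factor of $\mu$ if $BZ\sim\mu$ for $Z\sim\nu$ and some independent $B>0$.*

A *coin* is a uniform law on two points $\pm c$. For $r>0$, $\mathrm{Be}_r$ is the law with density proportional to $(1-z^2)^{r-1}$ on $(-1,1)$. Both are factors of the Gaussian, the second with $B$ a chi variable with $2r+1$ degrees of freedom.

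Let $M(\theta)=\mathbb Ee^{\theta X}$ and $\gamma=\sup\{\theta\ge0:M(\theta)<\infty\}$. Let $\mathbb P_\theta$ have density $e^{\theta S}/M(\theta)^2$ with respect to $\mathbb P$. Under $\mathbb P_\theta$ the summands are independent and exponentially tilted.

**Definition 1.3** (Tail classes). *The law of $X$ is in*

- *$\mathfrak F$, if $\gamma<\infty$ and $M(\gamma)<\infty$;*
- *$\mathfrak E_r$, if it is not in $\mathfrak F$ and, along some sequence $\theta\uparrow\gamma$, affine images of $X$ under $\mathbb P_\theta$ converge to the gamma law of shape $r$;*
- *$\mathfrak T$, if it is not in $\mathfrak F$ and such a sequence converges to the Gaussian.*

The class $\mathfrak F$ contains every law with $\gamma=0$, however irregular, and so every power law and every subexponential law. The class $\mathfrak E_r$ is the borderline exponential class, and contains gamma and negative binomial laws. The class $\mathfrak T$ contains the Gaussian and the Poisson. By [5], these classes include every law whose tilts converge in type.

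## 2 MAIN RESULTS

**Theorem 1** (Classification). *For identically distributed summands, in the normalization (2):*

1. *The only split limits of laws in $\mathfrak F$ are the coins.*
2. *The split limits of laws in $\mathfrak E_r$ are exactly the factors of $\mathrm{Be}_r$.*
3. *The split limits of laws in $\mathfrak T$ are exactly the factors of the Gaussian.*

*For every $\varepsilon>0$, each law in parts 2 and 3 is attained by some $X=K+\eta$ with $0\le\eta\le\varepsilon$. Here $K$ is negative binomial in part 2 and Poisson in part 3, and $\eta$ depends on $K$.*

A factor of a factor is a factor. Over the three classes together, then, $\nu$ is a split limit if and only if the Gaussian is a scale mixture of $\nu$.

**Theorem 2** (No fat-tailed limit). *Let $X,Y$ be identically distributed, with any law unbounded above. Every split limit satisfies $\nu(|z|>t)\le Ce^{-ct^2}$ for some $C,c>0$.*

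**Theorem 3** (Unequal summands). *Let $\nu$ be any nondegenerate law on $\mathbb R$ and let $\varepsilon>0$. There are independent $X=K+\eta$ and $Y=K'+\eta'$, both in $\mathfrak T$, for which (1) holds. Here $K,K'$ are Poisson with mean one and $0\le\eta,\eta'\le\varepsilon$.*

The constructions rest on the following fact. Let $f$ be a function on a product $\mathcal X\times\mathcal Y$ of finite sets. Call a family of finitely supported laws $\pi_{xy}$ an *$\varepsilon$-report* of $f$ if:

- **(P)** $\pi_{xy}\le e^{\varepsilon}\pi_{x'y'}$ at every point, whenever $f(x,y)=f(x',y')$;
- **(R)** some map $\mathrm{dec}$ satisfies $\pi_{xy}\{\mathrm{dec}\ne f(x,y)\}\le\varepsilon$ for all $x,y$.

**Theorem 4** (What a sum can report). *For every such $f$ and every $\varepsilon>0$ there are finitely supported laws $\alpha_x,\beta_y$ on $\mathbb Z$ whose convolutions $\alpha_x*\beta_y$ form an $\varepsilon$-report of $f$. If $\mathcal X=\mathcal Y$ and $f$ is symmetric, one can take $\alpha=\beta$.*

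**Relation to cryptography.** Such families are the additive randomized encodings of Halevi, Ishai, Kushilevitz and Rabin [10]. Bitansky, Erabelli, Garg and Ishai [6] constructed them for all functions, with closeness in total variation in place of (P). That allows rare outcomes which disclose the inputs, and such outcomes would destroy the limit (1). As far as we know, the pointwise version is new.

Our proof borrows three ideas: secrecy from not knowing who sent which message [1, 11], symmetric bilinear forms for pairwise agreement [7], and dummy messages that dominate a leak, as in pure differential privacy [9].

> **Remark 2.1: The mechanism**
>
> Given $K+K'=n$, the Poisson gap $K-K'$ is close in law to $\sqrt n$ times a Gaussian, hence to $\sqrt n\,BZ$. Each summand independently writes a code in its low-order digits. The digits of the sum then disclose $B$ and almost nothing else. What remains uncertain is $Z$.

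## 3 TECHNICAL CONSEQUENCES

### 3.1 The list has infinitely many parameters

The uniform law $\mathrm{Be}_1$ is a factor of the Gaussian. It is the law of $\pm e^{-E}$, with a fair sign and $E$ standard exponential. So every decomposition of $E$ into independent terms produces a factor of both laws.

**Infinitely divisible terms.** The Lévy measure of $E$ is $e^{-x}dx/x$. For Borel $h:(0,\infty)\to[0,1]$, let $E_h\ge0$ be infinitely divisible, without drift, with Lévy measure $h(x)e^{-x}dx/x$. Then $\pm e^{-E_h}$ is a split limit. Rescaling it only translates $E_h$, so its type determines $h$ almost everywhere.

**Binary digits.** The binary digits of $E/\log2$ are independent [15]. Keeping every second digit after the point gives a singular continuous split limit. Keeping only the units digit gives the four-point law

$$\nu_4\{1\}=\nu_4\{-1\}=\tfrac13,\qquad \nu_4\{\tfrac12\}=\nu_4\{-\tfrac12\}=\tfrac16 .$$

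**An excluded law.** The uniform law on the same four points is not a factor of the Gaussian. For it, $\mathbb E|Z|^{it}$ has a real zero $t$, whereas the Gaussian value $2^{it/2}\Gamma(\frac{1+it}2)/\sqrt\pi$ never vanishes.

### 3.2 What smoothness can and cannot do

Smooth summands produce every Gaussian factor, if we allow exceptional totals of vanishing conditional probability.

**Proposition 3.1.** *For each factor $\nu$ of the Gaussian there are i.i.d. $X,Y$ with a $C^\infty$ density, and a Borel function $b>0$, such that for every bounded Lipschitz $\varphi$,*

$$\mathbb E\Big[\,\big|\mathbb E[\varphi(D/b(S))\mid S]-\textstyle\int\varphi\,d\nu\big|\ \Big|\ n\le S<n+1\Big]\to0 .$$

The full convergence (2) is more restrictive for such laws.

**Proposition 3.2.** *Let $X,Y$ be i.i.d. Suppose that $X$ is discrete with $\gamma=\infty$, or has a density $p$ with $\sup_x p(x)e^{\theta x}<\infty$ for every $\theta>0$. Let $\nu$ be a split limit with $\nu\{0\}=0$, and let $Z,Z'$ be independent with law $\nu$. Then*

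$$\mathbb E\,\psi\!\left(\frac{Z-Z'}{Z+Z'}\right)\ge0 \tag{3}$$

*for every real, continuous, positive definite $\psi$ vanishing at infinity, with $\psi(\infty)=0$. In particular, $\nu\ne\nu_4$.*

## 4 CONCLUSION AND CONSEQUENCES

The two halves of the thought experiment have different standing. Under fat tails, if the split has a limit at all, that limit is the coin, with no regularity needed. Under thin tails, the Gaussian shape of the split depends on the finest digits of the summands. An arbitrarily small perturbation of a Poisson variable can replace it by any of its factors, and by nothing else while the law stays in $\mathfrak T$.

Our results concern two summands and conditioning on the exact total. Outside the three classes we prove only the bound of Theorem 2 and, where it applies, the constraint (3). We do not determine the full list for the laws of Proposition 3.2, or for conditioning on $S>s$.

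## 5 APPENDIX, DERIVATIONS, AND PROOFS

### 5.1 Necessity in Theorem 1

**Lemma 5.1.** *Assume (2). Let $\mathbb Q_j$ be probability measures whose densities with respect to $\mathbb P$ are functions of $S$, and under which $S\to\infty$ in probability. Suppose that $D/c_j(S)\Rightarrow W$ under $\mathbb Q_j$, for some positive Borel functions $c_j$. Then $W$ has the law of $BZ$, with $Z\sim\nu$ and $B\ge0$ independent.*

*Proof.* The change of measure leaves the conditional law given $S$ unchanged. Put $Z_j=D/b(S)$ and $B_j=b(S)/c_j(S)$. For bounded continuous $\varphi$, the variable $\mathbb E[\varphi(Z_j)\mid S]$ tends to $\int\varphi\,d\nu$ in $\mathbb Q_j$-probability. So along a subsequence $(B_j,Z_j)$ converges in $[0,\infty]\times\mathbb R$ to an independent pair $(B,Z)$. Since $B_jZ_j$ is tight and $\mathbb P(Z\ne0)>0$, $B$ is finite. ∎

**Class $\mathfrak F$.** Replacing $\mathbb P$ by $\mathbb P_\gamma$, we may assume $\gamma=0$. Foss and Korshunov [8, Theorem 1] prove that a nonnegative variable with no finite exponential moment satisfies $\liminf\overline{F*F}/\overline F=2$. Applied to $X^+$, this gives $s_j\to\infty$ with

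$$\mathbb P(X^++Y^+>s_j)\sim2q_j,\qquad q_j=\mathbb P(X>s_j).$$

The smaller event $\max(X,Y)>s_j$ also has probability asymptotic to $2q_j$. Moreover, $\mathbb P(S>s_j)\ge\mathbb P(Y\ge0)q_j$ and $\mathbb P(X>s_j,\,|Y|>\sqrt{s_j})=o(q_j)$.

So given $S>s_j$, with probability tending to one, one summand exceeds $s_j$ and the other has modulus at most $\sqrt{s_j}$. Thus $|D|/S\to1$. Lemma 5.1 gives $B|Z|=1$, and independence makes $|Z|$ constant. Pareto laws attain the coin.

**Classes $\mathfrak T$ and $\mathfrak E_r$.** Outside $\mathfrak F$, we have $X\to\infty$ in $\mathbb P_\theta$-probability as $\theta\uparrow\gamma$. For finite $\gamma$ this holds because $M(\theta)\to\infty$, and for $\gamma=\infty$ because $X$ is unbounded above.

Let $(X-m_j)/\tau_j$ converge under $\mathbb P_{\theta_j}$. A Gaussian limit makes $D/|\tau_j|$ asymptotically Gaussian. A gamma limit gives $D/|S-2m_j|\Rightarrow\mathrm{Be}_r$, where a zero denominator is replaced by one. Apply Lemma 5.1. Neither law has an atom at zero, so $B>0$. ∎

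### 5.2 Proof of Theorem 2

The class $\mathfrak F$ has been treated. Otherwise put $\Lambda=\log M$ and $\sigma=\sqrt{\Lambda''}$. Let $r(\theta)=\theta/2$ if $\gamma=\infty$, and $r(\theta)=(\gamma-\theta)/2$ if $\gamma<\infty$.

**Case 1: $r(\theta_j)\sigma(\theta_j)\to\infty$ for some $\theta_j\uparrow\gamma$.** Let $t_j$ maximize $(r(\theta_j)-|t-\theta_j|)\sigma(t)$ over $|t-\theta_j|\le r(\theta_j)$, and call the maximum $\rho_j$. Then $t_j\to\gamma$ and $\rho_j\to\infty$. For $0<u<\rho_j$, maximality gives

$$\sigma(t)\le\frac{\rho_j}{\rho_j-u}\,\sigma(t_j)\qquad\text{when }|t-t_j|\le h:=u/\sigma(t_j).$$

Therefore

$$\mathbb E_{t_j}e^{uD/\sigma(t_j)}=e^{\Lambda(t_j+h)+\Lambda(t_j-h)-2\Lambda(t_j)}\le e^{(1+o(1))u^2}.$$

A subsequence of the symmetric variables $D/\sigma(t_j)$ thus converges to some $W$ of variance 2 with $\mathbb Ee^{uW}\le e^{u^2}$. By Lemma 5.1, $W$ has the law of $BZ$. Choose $c>0$ with $\mathbb P(B\ge c)>0$. Then $\mathbb P(|Z|>t)\le\mathbb P(|W|>ct)/\mathbb P(B\ge c)$, as required.

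**Case 2: $r\sigma$ is bounded near $\gamma$.** Here $\gamma<\infty$. Otherwise $\Lambda'$ would be bounded, and $X$ would be bounded above. Integrating $\Lambda''$ shows that a median $m_\theta$ of $X$ under $\mathbb P_\theta$ satisfies

$$m_\theta\le\Lambda'(\theta)+\sigma(\theta)\le C/(\gamma-\theta).$$

Suppose that $D/S\to0$ in $\mathbb P_\theta$-probability as $\theta\uparrow\gamma$. Then $X/Y\to1$, and independence gives $X/m_\theta\to1$. For $\theta$ near $\gamma$, continuity provides $\theta'\in(\theta,\gamma)$ with $\mathbb P_{\theta'}(X>2m_\theta)=1/2$.

On $\{X\le2m_\theta\}$ the factor $e^{(\theta'-\theta)X}$ is at most $e^{2C}$, and it is at least one where $X\ge0$. Hence $X/m_\theta\to1$ also under $\mathbb P_{\theta'}(\,\cdot\mid X\le2m_\theta)$. It follows that $\mathbb P_{\theta'}(X/Y>3/2)\ge1/4-o(1)$, a contradiction.

Both summands are positive with probability tending to one. So along some sequence $D/S\Rightarrow W$, where $|W|\le1$ and $W$ is not identically zero. By Lemma 5.1, $Z$ is bounded. ∎

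### 5.3 Proof of Theorem 4

Call $f$ *encodable* if the first conclusion of Theorem 4 holds for it for every $\varepsilon$. Call it *symmetrically encodable* if in addition one can take $\alpha=\beta$. We use three rules. Each preserves symmetry when the two sides follow the same instructions.

**Parallel use.** Finitely supported encodings in $\mathbb Z^m$ become encodings in $\mathbb Z$ when vectors are read as digits in a large base. So a finite tuple of encodable functions is encodable.

**Repetition.** Instead of (R), it suffices that laws belonging to different values of $f$ be at total variation distance at least $c>0$, with $c$ independent of $\varepsilon$. Indeed, maximum likelihood on $R$ independent repetitions errs with probability at most $|\mathcal X||\mathcal Y|(1-c^2)^{R/2}$. Choose $R$ first, and then require (P) with $\varepsilon/R$.

**Substitution.** Suppose that for each $\varepsilon$ there are an encodable $g$ and independent randomizations $x\mapsto u$, $y\mapsto v$, such that the laws $\pi_{xy}$ of $g(u,v)$ form an $\varepsilon$-report of $f$. Then $f$ is encodable.

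To see this, encode $u$ and $v$ for $g$ with parameter $\varepsilon$. For each value $z$ of $g$, fix one of the corresponding convolutions and call it $\sigma_z$. The law of the sum is then within factors $e^{\pm\varepsilon}$ of $\sum_z\pi_{xy}(z)\sigma_z$. So (P) holds with $3\varepsilon$. Composing the decoders gives (R) with $2\varepsilon$.

**Lemma 5.2.** *Addition modulo $m$ is symmetrically encodable. Hence encodings in any finite abelian group can be converted into encodings in $\mathbb Z$, preserving symmetry.*

*Proof.* Let $\kappa$ be uniform on $\{0,\dots,3mL-1\}$. For $0\le i<m$, let $\tau_i$ be uniform on $\{mL+i+mt:0\le t<L\}$, and put $\alpha_i=(\kappa+\tau_i)/2$. Then

$$4\,\alpha_i*\alpha_j=\kappa*\kappa+\kappa*\tau_i+\kappa*\tau_j+\tau_i*\tau_j .$$

The last three terms are supported in $[mL,5mL-2]$, where $\kappa*\kappa\ge1/(9mL)$.

Changing $i$ changes each point mass of $\kappa*\tau_i$ by at most $1/(3mL^2)$. Changing $(i,j)$ while keeping $i+j$ modulo $m$ shifts $\tau_i*\tau_j$ by $0$ or $\pm m$, which changes each point mass by at most $1/L^2$. So (P) holds with ratio $1+O(m/L)$.

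The residue of the sum has law $\frac34(\text{uniform})+\frac14\delta_{i+j}$, so repetition applies. The last assertion follows from parallel use and substitution. ∎

The central step delivers two sums while hiding their order. Braces denote unordered pairs.

**Lemma 5.3.** *Let $U,V$ be finite sets of nonnegative integers with $\min U>\max V$. The function*

$$\big((u,v),(u',v')\big)\mapsto\{u+v',\,u'+v\}$$

*on $(U\times V)^2$ is symmetrically encodable.*

*Proof.* Fix a prime $p>2\max U$ and a large integer $d$. On $E=\mathbb F_p^d\times\mathbb F_p^d$ define $Q(\mathbf a,\mathbf b)=\mathbf a_1\cdot\mathbf b_2$. The alternating form $Q-Q^{\mathsf T}$ is nondegenerate.

Let $A$ contain one nonzero vector from each line of $E$, so that $|A|\ge p^{2d-1}$. Let $\mathcal S$ be the space of symmetric bilinear forms on $E$. We encode in the group $(\mathbb Z/2\mathbb Z)^A\times\mathcal S$, and write $e_{\mathbf a}$ for the basis vectors of the first factor.

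The input $(u,v)$ is encoded by one of two messages, each with probability $1/2$.

- The *idle* message is $(0,\Omega)$, with $\Omega$ uniform on $\mathcal S$.
- The *active* message is $(e_{\mathbf a},\Omega)$, with $\mathbf a$ uniform on $A$ and $\Omega$ uniform subject to
$$\Omega(\mathbf a,\cdot)=uQ(\mathbf a,\cdot)+vQ(\cdot,\mathbf a).$$

The constraint defines a coset of $\mathcal S_{\mathbf a}=\{\Omega:\Omega(\mathbf a,\cdot)=0\}$, a subgroup of index $p^{2d}$. Let $(e,\Sigma)$ be the sum of the two messages, and put $z_1=u+v'$, $z_2=u'+v$. There are three kinds of outcome.

*Outcome $e=e_{\mathbf a}$.* Exactly one message is idle, so $\Sigma$ is uniform. The probabilities do not depend on the inputs.

*Outcome $e=e_{\mathbf a}+e_{\mathbf b}$, with $\mathbf a\ne\mathbf b$.* Writing forms as matrices in a basis beginning with $\mathbf a,\mathbf b$ shows that

$$\mathcal S_{\mathbf a}+\mathcal S_{\mathbf b}=\{\Omega:\Omega(\mathbf a,\mathbf b)=0\}.$$

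If the first side chose $\mathbf a$ and the second $\mathbf b$, then $\Sigma$ is uniform subject to

$$\Sigma(\mathbf a,\mathbf b)=z_1Q(\mathbf a,\mathbf b)+z_2Q(\mathbf b,\mathbf a). \tag{4}$$

The opposite choice is equally likely and exchanges $z_1$ with $z_2$. So the probabilities depend only on $\{z_1,z_2\}$.

*Outcome $e=0$.* Either both messages are idle, or both are active with the same vector. Put $\Phi=(u+u')Q+(v+v')Q^{\mathsf T}$. The outcome $(0,\Sigma)$ has probability

$$\frac1{4|\mathcal S|}\left(1+\frac{p^{2d}}{|A|^2}\,\#\{\mathbf a\in A:\Sigma(\mathbf a,\cdot)=\Phi(\mathbf a,\cdot)\}\right). \tag{5}$$

The solutions $\mathbf a\in E$ of $\Sigma(\mathbf a,\cdot)=\Phi(\mathbf a,\cdot)$ form a subspace. Since $\Sigma$ is symmetric, this subspace is totally isotropic for

$$\Phi-\Phi^{\mathsf T}=(u+u'-v-v')(Q-Q^{\mathsf T}).$$

The coefficient lies strictly between $0$ and $p$, so the subspace has dimension at most $d$. The bracket in (5) therefore lies in $[1,1+p^{2-d}]$ for every $\Sigma$ and all inputs. This proves (P) for large $d$.

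It remains to separate different unordered pairs. Let $z$ belong to one of them and not to the other. Consider the event that $e=e_{\mathbf a}+e_{\mathbf b}$ for some $\mathbf a,\mathbf b$ with

$$Q(\mathbf a,\mathbf b)\ne0,\qquad Q(\mathbf b,\mathbf a)=0,\qquad\Sigma(\mathbf a,\mathbf b)=zQ(\mathbf a,\mathbf b).$$

By (4), it is impossible under the pair that omits $z$. Under the other pair, its probability is at least $(p-1)/(4p^2)-o(1)$ as $d\to\infty$. Repetition and Lemma 5.2 finish the proof. ∎

**Lemma 5.4.** *If $g$ is encodable, then $\big((x,y),(x',y')\big)\mapsto\{g(x,y'),g(x',y)\}$ is symmetrically encodable.*

*Proof.* Take encodings $\alpha,\beta$ of $g$ with parameter $\varepsilon$. Translate them so that they are supported in sets $U,V$ as in Lemma 5.3. On input $(x,y)$, draw $u\sim\alpha_x$ and $v\sim\beta_y$ independently.

The sums $u+v'$ and $u'+v$ are independent, with laws $\alpha_x*\beta_{y'}$ and $\alpha_{x'}*\beta_y$. Their unordered pair is thus a $2\varepsilon$-report of the desired function. Apply substitution. ∎

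**Equality.** On $\{0,1\}^k\cup\{\bot\}$, let $g_k(i,j)=\mathbb 1\{i=j\ne\bot\}$. For $k=0$, encode the empty word by $0\in\mathbb Z/2\mathbb Z$, and $\bot$ by a fair bit. By repetition, $g_0$ is encodable.

For an argument $i$ of $g_{k+1}$ and $t\in\{0,1\}$, let $i^t$ be the rest of the word if $i$ begins with $t$, and $\bot$ otherwise. Apply Lemma 5.4 to $g_k$, with inputs $(i^0,i^1)$ and $(j^1,j^0)$. The output is $\{0,1\}$ if $g_{k+1}(i,j)=1$, and $\{0,0\}$ otherwise. By induction every $g_k$ is encodable.

**All functions.** Let $f$ take values in $\{0,1\}$, and run $|\mathcal X|$ equality tests in parallel. The first side enters $x$ in all of them. The second lists the elements of $\{x':f(x',y)=1\}$, pads the list with $\bot$, and enters it in uniformly random order.

If $f(x,y)=0$, every test fails. If $f(x,y)=1$, exactly one succeeds, at a uniform position. Substitution shows that $f$ is encodable. A general $f$ is equivalent to the tuple of indicators of its values.

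Finally, if $f$ is symmetric, apply Lemma 5.4 with inputs $(x,x)$ and $(y,y)$. The output $\{f(x,y),f(y,x)\}$ is equivalent to $f(x,y)$. ∎

### 5.4 Writing a statistic into the digits of a sum

Let $K,K'$ be i.i.d. with full support on $\{0,1,\dots\}$, and put $N=K+K'$. For each $n$, let $W_n$ be defined on $\{N=n\}$ as a function of $(K,K')$ and finitely many independent fair bits. Put $W=(N,W_N)$.

**Proposition 5.5.** *Suppose that for each $I$,*

$$\max_w\ \mathbb P\big(\min(K,K')\le I\mid W=(n,w)\big)\to0\qquad(n\to\infty), \tag{6}$$

*the maximum being over values of positive probability. For $0<\varepsilon<1/2$ there are independent $X=K+\eta$ and $Y=K'+\eta'$, with $\eta,\eta'\in[0,\varepsilon]$, such that:*

1. *$W$ is almost surely a Borel function of $S$.*
2. *Almost surely $\|\mathcal L(K\mid S)-\mathcal L(K\mid W)\|_{TV}\le\delta_N$, for constants $\delta_n\to0$.*
3. *For some function $m$, we have $|\log\mathbb E[e^{\theta\eta}\mid K=k]-m(\theta)|\le\theta2^{-k}$ for all $k$ and $\theta\ge0$. The analogous bound holds for $\eta'$.*

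*If each $W_n$ is symmetric in $(K,K')$, then $X$ and $Y$ can be taken identically distributed.*

*Proof.* Give the two sides independent sequences $\omega,\omega'$ of fair bits. Use their sum modulo 2 as the bits defining $W$. Let $r_i$ bound the number of bits used by $W_0,\dots,W_i$.

For $i\ge1$, let $\xi_i=(K,\omega_1,\dots,\omega_{r_i})$ if $K\le i$, and $\xi_i=\bot$ otherwise. Define $\xi_i'$ likewise. The variable equal to $W$ when $N\le i$, and to $\bot$ otherwise, is a function $f_i(\xi_i,\xi_i')$ on a finite set. It is symmetric if the $W_n$ are.

Apply Theorem 4 to $f_i$ with parameter $2^{-i}$. Given the inputs, draw the encodings $V_i,V_i'$ independently. After translation they lie in $\{0,\dots,M_i\}$. Choose $\lambda_i>0$ decreasing so fast that

$$\lambda_i>2\sum_{j>i}\lambda_jM_j,\qquad\sum_{j\ge i}\lambda_jM_j\le\varepsilon2^{-i}.$$

Set $\eta=\sum_i\lambda_iV_i$ and $\eta'=\sum_i\lambda_iV_i'$. Then $S$ generates the same $\sigma$-field as $N$ together with all the $T_i=V_i+V_i'$.

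For $i\ge N$, the decoder applied to $T_i$ returns $W$, except with conditional probability at most $2^{-i}$. The Borel–Cantelli lemma gives assertion 1.

Next condition on $W=(n,w)$, and let $L$ be the likelihood of a possible value of $(T_1,\dots,T_l)$, as a function of the inputs. Every $f_i$ is constant on this event. By (P), $L$ varies on it by a factor of at most $e$.

On the part $H=\{\min(K,K')>I\}$, the inputs with $i\le I$ are all $\bot$. There $L$ varies by a factor of at most $\exp(2^{-I})$. For large $n$, normalize $L$ to have minimum one on $H$. Bayes' formula bounds the total variation distance between the conditional laws of $K$, before and after observing $T_1,\dots,T_l$, by

$$e\,\mathbb E\big[|L-1|\ \big|\ W=(n,w)\big]\le e\Big(\exp(2^{-I})-1+2\,\mathbb P\big(H^c\mid W=(n,w)\big)\Big).$$

This bound holds for every $l$ and every possible outcome. Let $l\to\infty$, using martingale convergence and assertion 1. By (6), assertion 2 follows on letting $n\to\infty$ and then $I\to\infty$.

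Finally, let $\eta_\infty$ be constructed with all inputs equal to $\bot$. Given $K=k$, we can couple $\eta$ and $\eta_\infty$ so that their terms with $i<k$ agree. They then differ by at most $2^{-k}$, which gives assertion 3. ∎

### 5.5 Sufficiency in Theorem 1, and proof of Theorem 3

Let $\rho$ be the transport distance between laws on $\mathbb R^q$ for the cost $\min(1,|x-y|)$. It metrizes weak convergence.

**Lemma 5.6.** *Let $T_n$ and $W_n'$ each take finitely many values. Let $\zeta$ be a random vector independent of $W_n'$, and suppose $h_n(T_n,W_n')-\zeta\to0$ in probability. Then there are functions $W_n$ of $T_n$ and finitely many independent fair bits such that*

$$\max_w\ \rho\big(\mathcal L(h_n(T_n,w)\mid W_n=w),\,\mathcal L(\zeta)\big)\to0 .$$

*Proof.* Choose positive $\epsilon_n\to0$ with $\mathbb E\min(1,|h_n(T_n,W_n')-\zeta|)\le\epsilon_n^2$. Call $w$ good if the same expectation, given $W_n'=w$, is at most $\epsilon_n$. By independence, the conditional law at a good value is within $\epsilon_n$ of $\mathcal L(\zeta)$. The bad values have total probability $t\le\epsilon_n$.

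When $W_n'$ is bad, replace it by an independent draw from its law restricted to good values. At each good value, the new conditional law is a mixture giving weight $1-t$ to the old one. It is thus within $2\epsilon_n$ of $\mathcal L(\zeta)$.

Lastly, approximate the finitely many conditional probabilities of the new variable given $T_n$ by dyadic rationals, keeping zero entries zero. ∎

**Identical summands.** For part 3 of Theorem 1, take $K$ Poisson with mean one and $c_n=\sqrt n$. For part 2, take $\mathbb P(K=k)\propto2^{-k}\Gamma(k+r)/k!$ and $c_n=n$.

Given $N=n$, the variable $K$ is binomial or beta-binomial, respectively. So $\min(K,K')\to\infty$ in probability, and $(K-K')/c_n$ converges to the Gaussian or to $\mathrm{Be}_r$. Write this limit as $BZ$, where $Z$ has the prescribed law $\nu$.

Couple $T_n=|K-K'|$ with $(B,Z)$ so that $T_n/c_n-B|Z|\to0$ in probability. Let $B_n\to B$ be positive, finitely valued functions of $B$. Apply Lemma 5.6 with

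$$W_n'=c_nB_n,\qquad h_n(t,w)=\Big(\frac tw,\ \frac1w,\ \frac1{1+n-t}\Big),\qquad\zeta=(|Z|,0,0).$$

The resulting $W_n$ is symmetric in $(K,K')$. So, given $W_n=w$, the law of $(K-K')/w$ is symmetric, and it tends to $\nu$ uniformly in $w$. The second coordinate shows that the smallest value of $W_n$ tends to infinity. The third gives (6), since $n-T_n=2\min(K,K')$.

Proposition 5.5 now supplies i.i.d. summands for which $b(S)=W_N$ is well defined. Since $|D-(K-K')|\le\varepsilon$ and $N=\lfloor S\rfloor$, its assertion 2 gives (2) outside a null set.

**The tail classes.** By assertion 3, the weights of $K$ under $\mathbb P_\theta$ are proportional to $\mathbb P(K=k)e^{\theta k}$, up to factors between $e^{-\theta2^{-k}}$ and $e^{\theta2^{-k}}$.

In the Poisson case the reference weights are those of a Poisson variable $K_\theta$ with mean $e^\theta$, and

$$\mathbb E\big[e^{\theta2^{-K_\theta}}-1\big]\le e^\theta\,\mathbb P(K_\theta\le\theta)+e^{\theta2^{-\theta}}-1\to0 .$$

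So the factors are negligible in total variation. As $\eta$ is bounded, $(X-e^\theta)e^{-\theta/2}$ is asymptotically Gaussian, and $X$ is in $\mathfrak T$.

In the negative binomial case, $\gamma=\log2$ and $M(\gamma)=\infty$. The factors are bounded and tend to one as $k\to\infty$, uniformly in $\theta<\gamma$. So $(\gamma-\theta)X$ tends to the gamma law of shape $r$, and $X$ is in $\mathfrak E_r$. This completes the proof of Theorem 1. ∎

**Unequal summands.** Take $K,K'$ Poisson with mean one. Given $N=n$, the variable $T_n=K$ is binomial$(n,\frac12)$. Let $W_n'$ have the same law and be independent of $Z\sim\nu$.

A shift of size $o(\sqrt n)$ changes this binomial law by $o(1)$ in total variation. We can therefore couple so that $T_n=W_n'+\lfloor n^{1/4}Z\rfloor$ with probability tending to one. Apply Lemma 5.6 with

$$h_n(t,w)=\Big(\frac{t-w}{n^{1/4}},\ \frac1{1+\min(t,n-t)}\Big),\qquad\zeta=(Z,0).$$

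Proposition 5.5 gives (1), with $a(S)=W_N$ and $b(S)=N^{1/4}$ for $N\ge1$. Membership in $\mathfrak T$ follows as before. This proves Theorem 3. ∎

### 5.6 Proofs of Propositions 3.1 and 3.2

**Proposition 3.1.** Start from the Poisson construction for Theorem 1, with $\varepsilon<1/4$. Put $\tilde X=X+d_J\chi$. Here $\chi$ is independent with a $C^\infty$ density supported in $[0,1]$, and given $X$ the index $J$ is uniform on $\{K,\dots,2K\}$. The constants $d_j\in(0,\varepsilon]$ are chosen below. The density of $\tilde X$ is a locally finite sum of smooth functions. Let $\tilde Y$ be the corresponding independent copy, and let $\tilde S,\tilde D$ be the new sum and difference. Note that $\lfloor\tilde S\rfloor=N$.

Condition on $N=n$. Since $K/n\to1/2$, the law of $(X,Y,J,J')$ is within $o(1)$ in total variation of one in which $(J,J')$ is independent of $(X,Y)$. In the latter model, $\tilde S$ is $S$ plus independent noise. Hence (2) gives

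$$\sup_{|h|\le1}\Big|\mathbb E\Big[\big(\varphi(D/b(S))-\textstyle\int\varphi\,d\nu\big)h(\tilde S)\ \Big|\ N=n\Big]\Big|\to0 .$$

On $[n,n+1)$ the function $b$ takes finitely many values. Its level sets contain disjoint compact sets that together carry all but $1/n$ of the conditional law of $S$. Let $\tilde b$ take the value attached to the nearest of these sets.

Choose $d_j$ so that $4d_j$ is below the gaps between these sets for all $n\le3j$. Then $\tilde b(\tilde S)=b(S)$ with conditional probability tending to one. Since $\tilde D-D$ is bounded and $b\to\infty$, the claim follows. ∎

**Proposition 3.2.** Put $g(x)=p(x)e^{\theta x}$. In the discrete case $p$ is the mass function, and integrals below are sums over the group generated by the atoms. The function $g$ is bounded and integrable, so

$$g(x)\,g(x+u+v)\,g(x+u)\,g(x+v)\,dx\,du\,dv$$

is a finite measure. Normalize it to a probability.

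The pairs $(x+u+v,\,x)$ and $(x+v,\,x+u)$ have a common sum $s$, with weight proportional to $e^{2\theta s}(p*p)(s)^2$. This law is absolutely continuous with respect to that of $S$, and escapes to infinity as $\theta\to\infty$. Given $s$, the gaps $D=u+v$ and $D'=v-u$ are independent, each with law $\mathcal L(D\mid S=s)$. Moreover $(D-D')/(D+D')=u/v$.

For fixed $v\ne0$, put $h_v(x)=g(x)g(x+v)$. Positive definiteness gives

$$\iint\psi(u/v)\,h_v(x)\,h_v(x+u)\,dx\,du\ge0 .$$

Give the integrand the value zero when $v=0$. The function $\psi((z-z')/(z+z'))$, set to zero on $z+z'=0$, is bounded and continuous away from the origin. Integrating in $v$ and letting $\theta\to\infty$ therefore yields (3).

For $\nu_4$, the ratio in (3) is $0$ with probability $5/18$ and infinite with probability $5/18$. With the remaining probability $8/18$ it lies in $\{\pm\frac13,\pm3\}$. Take $\psi(t)=e^{-\delta t^2}\cos(3\pi t)$. As $\delta\downarrow0$, the expectation tends to $5/18-8/18<0$, which contradicts (3). ∎
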